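# Locating a Line Edge at the Known-Blur Rate under Small, Circularly Symmetric, Spatially Varying Blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

The blur in an image is seldom known, and it often changes from place to place. We study a single noisy image of a curved line edge, such as a pen stroke, each point of which is spread by its own unknown circularly symmetric point spread function (psf). The blur radius $r$ lies below a fixed threshold but does not shrink with the pixel size $1/n$. Suppose that the curve is a graph of small slope and Hölder smoothness $\beta\ge2$, that the Fourier transforms of the psfs decay with order $a>3/2$ without local cancellation, and that the unknown background is smooth in directions near the normal of the curve. We construct an estimator of the curve, not depending on $a$, whose uniform error is of order $(r^a\sqrt{\log n}/n)^{\beta/(\beta+a-1)}$. This is the minimax rate even when the psf is known and location invariant. If the transforms are positive and of exact order $a$, the psf may vary in an arbitrary measurable way. In the same model, the psf itself cannot be estimated faster than a power of $\log n$. It is nevertheless identifiable when the background is zero: under small circularly symmetric blur, the image of a line drawing of bounded complexity determines the drawing and the psf at almost every one of its points.

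**Key Words:** Blind deblurring; Circularly symmetric function; Helmholtz equation; Identifiability; Line edges; Minimax rate; Spatially varying blur.

## 1 Introduction

An imaging device spreads the light of a point source over a small patch, described by the *point spread function* (psf). When a page is bent, or different parts of a scene lie at different depths, the patch depends on the position of the source. Let the measure $\mu$ be the true image, and let $h_z$ be the psf for a source at $z$. The blurred image is then

$$g=\int h_z(\cdot-z)\,\mu(dz). \tag{1.1}$$

In *blind* deblurring, both $\mu$ and the $h_z$ are unknown.

Qiu (2008) considered the case in which $h_z$ is circularly symmetric and does not depend on $z$. He estimated it nonparametrically from a line edge of given position on a uniform background, and then deconvolved. His applications were handwritten text and the calibration of imaging devices. He left three matters for future work: finding the line edge from the data, correcting for a nonuniform background, and allowing the psf to change with location. The last replaces one unknown function by a different unknown function at every point of the stroke.

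Other work covers parts of this problem. Goldenshluger and Zeevi (2006) obtained optimal rates for convex boundaries when the psf is known. Hall and Qiu (2007a,b) treated an unknown invariant psf, using either a parametric model or a known test pattern. Sarkar and Baichoo (2026) recovered junctions of straight rays at the parametric rate under an unknown invariant finite Gaussian mixture. For curved arms, their bound retains a bias determined by the blur scale. For random samples near a manifold, with additive errors independent of position, Genovese *et al.* (2012) and Capitao-Miniconi *et al.* (2023) obtained logarithmic rates. The latter authors ask whether polynomial rates are attainable for unknown ordinary smooth errors.

For spatially varying blur, Bigot *et al.* (2019) gave minimax rates when impulse responses are observed at known positions. Debarnot and Weiss (2021) located isolated points when the operator lies in a known finite-dimensional space. Nguyen *et al.* (2026) learned psf fields from simulated aberrations. Qiu and Kang (2015) and Kang (2020) allow a nonparametric, location-dependent psf, but, as far as we know, their asymptotic theory requires the blur extent to tend to zero.

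In this paper, the blur radius is small but fixed, and the psfs are circularly symmetric with polynomially decaying Fourier transforms. Under the conditions of Section 2.1, *a line edge can be located at the same rate as if the psf were known and location invariant.* The intensity along the edge and the background may also be unknown. This is so even though the psf can be estimated at best logarithmically fast, and our procedure makes no attempt to estimate it.

The procedure rests on a classical mean value theorem (Courant and Hilbert 1962, Chapter IV). Write $\mathcal F f(\xi)=\int e^{-i\xi\cdot w}f(dw)$ and $\mathcal Fh_z(\xi)=H(z,|\xi|)$. If $(\Delta+k^2)p=0$ near a closed disc centered at $z$ that carries $h_z(\cdot-z)$, then

$$\int p(z+w)\,h_z(dw)=H(z,k)\,p(z). \tag{1.2}$$

Thus, a solution of this Helmholtz equation that vanishes on the stroke is orthogonal to the blurred stroke, however the psf varies. We build localized solutions that nearly vanish on a trial curve, and use them to correct that curve at successively higher frequencies.

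Several ingredients have precedents. Agranovsky and Quinto (1996) used the link between circular means and zero sets of eigenfunctions. Flusser and Suk (1998) constructed features unaffected by symmetric invariant blur, and Fleet *et al.* (1991) measured displacement through local phase. Our identifiability proof uses the idea of recovering a thin source from its exterior potential (cf. Gustafsson 1998).

The procedure is described in Section 2, and its statistical properties are given in Section 3. Section 4 contains examples, and Section 5 some remarks. All proofs are in the Appendix.

## 2 Nonparametric estimation of a line edge

Section 2.1 formulates the problem, Section 2.2 constructs the test functions, and Section 2.3 defines the estimator.

### 2.1 A line edge under spatially varying blur

The design space $\Omega=[-2,2]^2$ is divided into square pixels $Q$ of side $1/n$. We observe

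$$Z_Q=n^2\int_Q(g+b)+\varepsilon_Q, \tag{2.1}$$

where $g$ is given by (1.1), $b$ is an unknown background, and the $\varepsilon_Q$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

Fix $\beta\ge2$ and $M\ge2$, and put $s=\lceil\beta\rceil$. Let $\mathcal G$ consist of the functions $\gamma$ on $\mathbb R$ such that $|\gamma|\le1$, $|\gamma'|\le1/10$, the derivatives of order less than $s$ are bounded by $M$, and $\gamma^{(s-1)}$ is Hölder continuous with exponent $\beta-s+1$ and constant $M$. The line edge is

$$\Gamma=\{(x,\gamma(x)):|x|\le3\},\qquad\gamma\in\mathcal G.$$

The measure $\mu$ has a measurable density $A$ with respect to arc length on $\Gamma$, with $1/M\le A\le M$. Any short piece of a smooth stroke has this form after rotation and rescaling. Our goal is to estimate $\gamma$ in the supremum norm $\|\cdot\|_I$ on $I=[-1,1]$.

Each $h_z$ is a rotation invariant probability measure on $\{|w|\le r\}$, depending measurably on $z$, and $r\le1$. Fix an even Schwartz function $\psi\ge0$ on $\mathbb R$ with $\psi(0)>0$, $\int\psi=1$, and $\mathcal F\psi$ supported in $[-1/2,1/2]$. A multiple of the squared inverse transform of a narrow even bump will do. Put

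$$m(k)=(1+rk)^{-a},\qquad \overline H_K(z_*,k)=\int K\psi(K|z-z_*|)\,H(z,k)\,\mu(dz).$$

We assume the following, for some $a\ge3/2$ and $B\ge1$.

**(H1)** $|H(z,k)|\le Bm(k)$ for all $z\in\Gamma$ and $k\ge0$.

**(H2)** For all $K\ge1$ and all $z_*=(x,\gamma(x))$ with $x\in I$,
$$\frac1K\int_K^{2K}\overline H_K(z_*,k)^2\,dk\ge B^{-2}m(K)^2.$$

**(H3)** The background is the restriction of an integrable function $b$ on $\mathbb R^2$ with $|\mathcal Fb(\xi)|\le Bm(|\xi|)$ for all $\xi$, and
$$|\mathcal Fb(\xi)|\le Bm(|\xi|)(1+|\xi|)^{-\beta}\quad\text{when }|\xi_1|\le|\xi_2|.$$

Conditions (H1) and (H2) say that the blur has order $a$. They allow $H$ to have zeros. Condition (H3) asks for extra smoothness only in directions near the normal of the stroke, so $b$ may include other strokes that cross $\Gamma$. Let $\Theta_r$ be the class of all $(\gamma,A,\{h_z\},b)$ satisfying these assumptions.

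### 2.2 Test functions adapted to a trial curve

Let $\widetilde\gamma\in\mathcal G$ be a trial curve, let $x_0\in I$, and let $K\ge1$. Put $z_0=(x_0,\widetilde\gamma(x_0))$ and $\theta=\arctan\widetilde\gamma'(x_0)$. Let $(u,v)$ be coordinates with origin $z_0$ and axes rotated by $\theta$. The trial curve becomes a graph $v=\widetilde q(u)$. Its Taylor polynomial $P$ of degree $s-1$ at zero satisfies $P(0)=P'(0)=0$. For $k\in[K,2K]$, write

$$X=Ku,\qquad Y=Kv,\qquad\kappa=k/K,\qquad P_K(X)=KP(X/K).$$

For a real Schwartz function $\phi$ with spectrum in $[-1/2,1/2]$, define

$$\mathsf C\phi=\frac1{2\pi}\int\mathcal F\phi(\tau)e^{iX\tau}\cos(Y\eta)\,d\tau,\qquad
\mathsf S\phi=\frac1{2\pi}\int\mathcal F\phi(\tau)e^{iX\tau}\frac{\sin(Y\eta)}{\eta}\,d\tau,$$

where $\eta=(\kappa^2-\tau^2)^{1/2}$. Both functions are real and solve $(\Delta+k^2)p=0$ in $(u,v)$. The second vanishes on the tangent line.

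To bend this zero line onto the trial curve, let $D=\kappa^2+\partial_X^2$ and

$$T\phi=\sum_{j=1}^s\frac{(-1)^jP_K^{2j}}{(2j)!}D^j\phi,\qquad
R\phi=\sum_{j=0}^s\frac{(-1)^jP_K^{2j+1}}{(2j+1)!}D^j\phi,\qquad
\psi^*=-\sum_{l=0}^s(-T)^lR\psi.$$

Neither differentiation nor multiplication by a polynomial enlarges the spectrum. We can therefore define

$$e_k=K\,\mathsf C\psi,\qquad o_k=\mathsf S\psi+\mathsf C\psi^*. \tag{2.2}$$

Near the trial curve, $e_k\approx K\psi(Ku)$ and $o_k\approx\{v-P(u)\}K\psi(Ku)$. By (1.2), their integrals against $g$ contain the same unknown local average of $AH$. The ratio of the integrals therefore measures the displacement of the stroke.

### 2.3 The estimation procedure

Fix a smooth function $\chi$ supported in $\Omega$ and equal to one on $[-3/2,3/2]^2$. For a function $p$, put

$$Z[p]=\sum_QZ_Q\int_Q\chi p.$$

Let $\epsilon_n=\sqrt{\log n}/n$ and $I_n=I\cap n^{-1}\mathbb Z$. To *fit* values $y(x_0)$, $x_0\in I_n$, means to choose a member of the convex set $\mathcal G$ that minimizes the maximum deviation from them. Ties are broken measurably throughout.

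*Initial curve.* Put $L=r^{-1/2}$. For each $x_0\in I_n$, maximize $Z[p_{y,\theta}]$ over $|y|\le1$ and $|\theta|\le\arctan(1/10)$, where

$$p_{y,\theta}=L\,\psi(Lu)\,\psi(Lv)\cos(3Lv/2) \tag{2.3}$$

in coordinates centered at $(x_0,y)$ and rotated by $\theta$. Fit the maximizing values of $y$, call the result $\widetilde\gamma$, and set $K=K_0=r^{-1/(2\beta)}$.

*Refinement.* For each $x_0\in I_n$, compute $\widehat U(k)=Z[e_k]$ and $\widehat V(k)=Z[o_k]$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[K,2K]$. If

$$K>n^{2/5}\quad\text{or}\quad\min_{x_0\in I_n}\|\widehat U\|<\epsilon_nK^{\beta-1/2}, \tag{2.4}$$

stop and return $\widehat\gamma=\widetilde\gamma$. Otherwise, fit the values

$$y(x_0)=\widetilde\gamma(x_0)+\frac{\langle\widehat V,\widehat U\rangle}{\|\widehat U\|^2\cos\theta}. \tag{2.5}$$

Take the fitted curve as the new $\widetilde\gamma$, double $K$, and repeat.

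The procedure uses $\beta$, $M$ and $r$. It does not use $a$, $B$ or $\sigma$.

## 3 Statistical Properties

In the first two theorems, the constants depend only on $\beta,M,a,B,\sigma$ and the fixed functions $\psi,\chi$. How large $n$ must be may also depend on $r$.

**Theorem 3.1** *Let $\beta\ge2$ and $a\ge3/2$. There are $r_0>0$ and $C<\infty$ such that, for every fixed $0<r\le r_0$ and all large $n$,*

$$\sup_{\Theta_r}\mathbb E\|\widehat\gamma-\gamma\|_I\le C\left(\frac{r^a\sqrt{\log n}}{n}\right)^{\beta/(\beta+a-1)}. \tag{3.1}$$

**Theorem 3.2** *Let $\beta\ge2$ and $a>3/2$. Suppose that $A\equiv1$, $b=0$, and $h_z\equiv h$, where $h$ is any known psf satisfying (H1). There is $c>0$ such that, for all large $n$,*

$$\inf_{\check\gamma}\sup_{\gamma\in\mathcal G}\mathbb E\|\check\gamma-\gamma\|_I\ge c\left(\frac{r^a\sqrt{\log n}}{n}\right)^{\beta/(\beta+a-1)}, \tag{3.2}$$

*where the infimum is over all estimators. For $a=3/2$, the same holds with $\sqrt{\log n}$ deleted.*

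For $a>3/2$, the bounds agree in $n$, including the logarithm, and in $r$. Within $\Theta_r$, ignorance of the psf, its spatial variation, the intensity and the background therefore costs only a constant factor.

The next theorem shows that this cannot be explained by accurate estimation of the psf, even if the psf varies smoothly.

**Theorem 3.3** *Fix $a\ge3/2$, $0<r\le1$, $k>0$, and an integer $\alpha\ge1$, and let $B$ be sufficiently large. Consider the subclass of $\Theta_r$ in which $\gamma\equiv0$, $b=0$, and the derivatives of orders $1,\dots,\alpha$ of $x\mapsto A(x,0)h_{(x,0)}$ have total variation norm at most one. Over this subclass, the minimax mean absolute errors for estimating $A(z)$ and $H(z,k)$ at $z=0$ are both at least $c(\log n)^{-\alpha}$ for large $n$, where $c>0$ does not depend on $n$.*

This slow rate does not come from a lack of identifiability. We show this for whole drawings. Let $\mathcal D(M)$ consist of the measures with arc length density in $[1/M,M]$ on a nonempty set $\Gamma\subset[-1,1]^2$, where $\Gamma$ is a union of at most $M$ simple arcs with the following properties.

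**(D1)** Each arc has two distinct endpoints, called vertices. Arcs meet only at common endpoints, and distinct vertices are at least $1/M$ apart.

**(D2)** Each arc has length at most $M$, and its unit tangent is $M$-Lipschitz in arc length.

**(D3)** Two points of $\Gamma$ at distance $t<1/M$ are joined in $\Gamma$ by a path of length at most $Mt$.

Free ends, corners, junctions, crossings and closed loops are all allowed.

**Theorem 3.4** *There is $r_1(M)>0$ with the following property. Let $\mu,\mu'\in\mathcal D(M)$, and let $\{h_z\}$ and $\{h'_z\}$ be arbitrary measurable families of circularly symmetric psfs of radius at most $r_1(M)$. If their images (1.1) coincide, then $\mu=\mu'$ and $h_z=h'_z$ for $\mu$-almost every $z$.*

Theorem 3.4 assumes a zero background, but it needs neither (H1) nor (H2).

## 4 Some Examples

### 4.1 Blurs and backgrounds satisfying the conditions

*Arbitrary variation.* Suppose that $c\,m(k)\le H(z,k)\le C\,m(k)$. Since $\psi\ge0$ and $\psi(0)>0$, conditions (H1) and (H2) hold with no continuity of $h_z$ or $A$.

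Such psfs exist for every $a$. Multiply the positive kernel with transform $(1+|\xi|^2)^{-a/2}$ by $w*w$, where $w\ge0$ is a smooth radial bump. The transform of the product is the convolution of $(1+|\xi|^2)^{-a/2}$ with a nonnegative Schwartz function, so it is comparable to $(1+|\xi|)^{-a}$. Normalize this kernel and dilate it to any measurable radius $\rho(z)\in[r/M,r]$.

*Transforms with zeros.* Let $h_0$ be a circularly symmetric psf on the unit disc whose transform satisfies

$$|H_0(t)|\le C(1+t)^{-a},\qquad t^{-1}\int_t^{2t}H_0^2\ge c(1+t)^{-2a}.$$

It suffices to check this for large $t$, because $H_0$ is analytic and $H_0(0)=1$. Compact support makes $\mathcal Fh_0$ equal to its convolution with a Schwartz function, so $|H_0'(t)|\le C(1+t)^{-a}$ as well.

Dilate $h_0$ to a radius $\rho(z)\in[r/M,r]$ with Lipschitz constant $l$. For $k\in[K,2K]$,

$$\overline H_K(z_*,k)=H_0(k\rho(z_*))\int K\psi(K|z-z_*|)\,\mu(dz)+O(l\,m(K)).$$

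Thus (H1) and (H2) hold whenever $l$ is below a constant independent of $r$.

The parabolic and conical psfs used by Qiu (2008) have transforms $8J_2(t)/t^2$ and $6t^{-3}\int_0^tJ_0-6J_0(t)/t^2$, where the $J_i$ are Bessel functions. Both qualify with $a=5/2$, and for $\beta=2$ the exponent in (3.1) is $4/7$. Uniform defocus, with transform $2J_1(t)/t$, qualifies with $a=3/2$.

*Shading and crossing strokes.* Every smooth background satisfies (H3) for some $B$. So does the image of a second stroke $x=\gamma_1(y)$, when $r$ is small. Here $\gamma_1$ is smooth with $|\gamma_1'|\le0.9$, the intensity is smooth and compactly supported, and $h_0$ is dilated to radius $r\rho_1(y)$ with $\rho_1\in[1/M,1]$ smooth.

Indeed, the transform of this image is $O(m(|\xi|))$. It is also an average, over $|t|\le1$, of integrals in $y$ with phase $\xi_1\gamma_1(y)+\xi_2y+rt|\xi|\rho_1(y)$. When $|\xi_1|\le|\xi_2|$, the phase has derivative at least $c|\xi|$ in modulus, so the transform decays faster than every power. Hence (3.1) holds through such a crossing, where the two blurs overlap.

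### 4.2 Why the blur must be restricted

Some bound on the radius is necessary in Theorem 3.4. The uniform law on one circle, blurred by the uniform law on another, gives the same image when the two radii are exchanged.

Circular symmetry cannot be weakened to symmetry under $w\mapsto-w$. On a uniform circle of radius $\rho$ with unit tangent $t(z)$, take

$$h_z=h*\tfrac12\left(\delta_{l\,t(z)}+\delta_{-l\,t(z)}\right).$$

The image equals that of a uniform circle of the same mass and radius $(\rho^2+l^2)^{1/2}$ under the invariant psf $h$. This happens for arbitrarily small blur.

## 5 Concluding Remarks

Under small, circularly symmetric, spatially varying blur of finite order, locating a stroke is much easier than calibrating the device. The first can be done at the known-blur rate, and the second at best logarithmically fast.

Several questions remain. Theorem 3.1 does not cover stroke ends, shallow crossings, or nearly parallel strokes in the same window, although Theorem 3.4 gives identifiability there for sufficiently small blur. The thresholds $r_0$ and $r_1$ have not been computed, the procedure does not adapt to $\beta$, and a logarithmic gap remains at $a=3/2$. We have not proved an upper bound matching Theorem 3.3, nor studied the procedure numerically.

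## Appendix

### A Proof of Theorem 3.1

Constants are independent of $r$ unless written $C_r$. We take $r$ small, so that every $K\ge K_0$ is large, and then take $n$ large. Write

$$U(k)=\int\chi e_k\,(g+b),\qquad V(k)=\int\chi o_k\,(g+b),\qquad\langle X\rangle=1+|X|.$$

The symbol $O_*(t)$ denotes a function bounded by $C_Nt\langle X\rangle^{-N}$ for every $N$.

The polynomial $KP_K$ has bounded coefficients. So $K\psi^*$ is a linear combination, with bounded coefficients, of a fixed finite set of functions $X^i\psi^{(j)}$. Consequently, $o_k$ and $e_k/K$ both have the form

$$\sum_\pm\int c_\pm(\tau,\kappa)\,e^{i(X\tau\pm Y\eta)}\,d\tau, \tag{A.1}$$

where $c_\pm(\cdot,\kappa)$ is supported in $[-1/2,1/2]$ and has bounded derivatives of each order.

Since $|\partial_\tau\eta|\le1$, the phase in (A.1) has derivative at least $|X|/2$ in modulus when $|X|\ge6$ and $|Y|\le1+|X|/3$. Its higher derivatives are $O(|X|)$ there. Integration by parts gives, for each $j\ge0$,

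$$|\partial_Y^jo_k|+K^{-1}|\partial_Y^je_k|=O_*(1)\quad\text{on }\{|Y|\le1+|X|/3\}. \tag{A.2}$$

The plane waves in (A.1) have frequency vectors of length $k$. These lie within $30^\circ$ of the $v$-axis, and hence within $40^\circ$ of the vertical. For any $\xi$ within $40^\circ$ of the vertical with $K\le|\xi|\le3K$,

$$|\mathcal F(\chi b)(\xi)|\le Cm(K)K^{-\beta}. \tag{A.3}$$

To see this, split the convolution $\mathcal F\chi*\mathcal Fb$ at distance $|\xi|/20$ from $\xi$. The second bound in (H3) applies to the near part. The far part is $O(K^{-N})$ for every $N$, while $m(K)\ge(2K)^{-a}$.

**Lemma A.1** *Suppose that $1\le\Lambda\le K^{1/2}$ and $\|\widetilde\gamma-\gamma\|_I\le\Lambda K^{-\beta}$. Put*

$$d=\{\gamma(x_0)-\widetilde\gamma(x_0)\}\cos\theta,\qquad\lambda=\Lambda^{1-1/\beta}K^{-\beta}.$$

*Then, with constants independent of $\Lambda$,*

$$cK^{1/2}m(K)\le\|U\|\le CK^{1/2}m(K),\qquad\|V-dU\|\le C\lambda\|U\|.$$

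*Proof.* Put $\delta=\Lambda K^{-\beta}\le K^{-3/2}$. In the rotated coordinates, $\Gamma$ lies on a graph $v=q(u)$ with $|q'|\le0.21$. By the inverse function theorem, the derivatives of $q$ and $\widetilde q$ obey the Hölder bounds defining $\mathcal G$, with $C$ in place of $M$.

We have $|q-\widetilde q|\le C\delta$ on the interval of $u$-values of the trial curve over $I$. This interval contains zero and has length at least one. The Landau–Kolmogorov interpolation inequality on it gives

$$|(q-\widetilde q)^{(j)}(0)|\le C\delta^{1-j/\beta},\qquad0\le j<s.$$

The point $z_*=(x_0,\gamma(x_0))$ has coordinates $(d\tan\theta,d)$, and $|q'(0)|\le C\delta^{1/2}$. Hence $|q(0)-d|\le C\delta^{3/2}\le CK^{-\beta}$. Since $\delta^{1-j/\beta}K^{-j}\le\lambda$ for $j\ge1$, Taylor's theorem shows that, on $\Gamma$,

$$Y-P_K(X)=K\{d+O(\lambda\langle X\rangle^s)\},\qquad|Y|+|P_K(X)|\le CK^{-1/2}\langle X\rangle^s. \tag{A.4}$$

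Also, $\Gamma$ lies in the region of (A.2).

Let $\Pi(X,Y)$ be the Taylor polynomial of $o_k$ in $Y$, at $Y=0$, of degree $2s+1$. By (A.2) and (A.4), $o_k=\Pi+O_*(K^{-s-1})$ on $\Gamma$. The definition of $\psi^*$ gives

$$\Pi(X,P_K(X))=R\psi+(1+T)\psi^*=(-T)^{s+1}R\psi=O_*(K^{-s-1}).$$

Between $P_K(X)$ and $Y$, we have $\partial_Y\Pi=\psi(X)+O_*(K^{-1})$, by (A.4) and the bound on $K\psi^*$. Since $|d|/K\le\lambda$, it follows that, on $\Gamma$,

$$o_k=K\{d\psi(X)+O_*(\lambda)\},\qquad e_k=K\{\psi(X)+O_*(K^{-1})\}. \tag{A.5}$$

The second relation uses the fact that $e_k$ is even in $Y$.

Now consider a point of the support of $g$ at which $\chi\ne1$. It is at distance at least $1/2$ from $z_0$, and satisfies $|v|\le0.21|u|+|q(0)|+2r$. For small $r$, this forces $|u|\ge0.4$ and $|v|\le|u|/3$. By (A.2), $e_k$ and $o_k$ are $O(K^{-N})$ there. Thus (1.2) yields

$$\int\chi p\,g=\int p(z)H(z,k)\,\mu(dz)+O(K^{-N}),\qquad p=e_k,\ o_k.$$

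By (A.1) and (A.3), the background contributes $O(m(K)K^{-\beta})$ to $V$ and $O(m(K)K^{1-\beta})$ to $U$. Using (A.5), (H1), $|d|K\le1$ and $\mu(dz)\le C\,dX/K$, we obtain

$$|V(k)-dU(k)|\le C\lambda m(K).$$

Finally, on $\Gamma$, the quantity $K|z-z_*|$ is at least $|X|-1$ and differs from $|X|$ by $O(K^{-1/2}\langle X\rangle^s)$. Therefore $\psi(X)=\psi(K|z-z_*|)+O_*(K^{-1/2})$, and

$$U(k)=\overline H_K(z_*,k)+O(K^{-1/2}m(K)).$$

Conditions (H1) and (H2) now give both assertions. ∎

**Lemma A.2** *With probability at least $1-C/n$, the following hold for all trial curves, all $x_0$, and all $K=2^jK_0\le n^{2/5}$:*

$$\|\widehat U-U\|\le C\epsilon_nK,\qquad\|\widehat V-V\|\le C\epsilon_n,$$

$$|\langle\widehat V-V,U\rangle|\le C\epsilon_nK^{-1/2}\|U\|+n^{-3}.$$

*On the same event, $Z[p]-\int\chi p\,(g+b)\to0$ uniformly over the functions (2.3).*

*Proof.* Put $\mathcal N(p)=\|\chi p\|_2+K^{-1}\|\nabla(\chi p)\|_2$. Plancherel's theorem in $X$, applied to (A.1) for each $Y$, gives

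$$\mathcal N(o_k)\le CK^{-1/2},\qquad\mathcal N(e_k)\le CK^{1/2}.$$

For $w\in L^2[K,2K]$, write $\int w(k)o_k\,dk$ as an integral in $(\tau,\eta)$. The Jacobian of $\kappa\mapsto\eta$ is bounded above and below. By Plancherel's theorem in both variables, the squared norm of this function in $L^2(dX\,dY)$ is at most $CK\|w\|^2$. Its frequencies in $(u,v)$ have length at most $2K$, and $du\,dv=K^{-2}dX\,dY$. Hence

$$\mathcal N\Big(\int w(k)o_k\,dk\Big)\le CK^{-1/2}\|w\|.$$

It therefore suffices to prove

$$\Big|Z[p]-\int\chi p\,(g+b)\Big|\le C\epsilon_n\mathcal N(p)+n^{-3} \tag{A.6}$$

for $p=e_k$, for $p=o_k$, for $p=\int U(k)o_k\,dk$, and for the functions (2.3).

Let $\pi_n$ denote averaging over pixels, an orthogonal projection in $L^2(\Omega)$. The deterministic error in (A.6) is at most

$$\|(1-\pi_n)(\chi p)\|_2\;\|(1-\pi_n)(g+b)\|_2.$$

Poincaré's inequality and interpolation give $\|(1-\pi_n)f\|_2\le Cn^{-t}\|f\|_{W^{t,2}}$ for $0\le t\le1$. Since $|\mathcal F(g+b)(\xi)|\le Cm(|\xi|)$ and $a\ge3/2$, we have $\|g+b\|_{W^{0.45,2}}\le C_r$. The error is thus at most $C_rKn^{-1.45}\mathcal N(p)\le\epsilon_n\mathcal N(p)$.

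For fixed $p$, the random error is centered Gaussian with variance at most $\sigma^2\|\chi p\|_2^2/n^2$. There are $O(\log n)$ values of $K$. For each, the functions in question are deterministic functions of $z_0$, $\theta$, $k$ and the coefficients of $P$. These parameters range over a set of fixed dimension and diameter $O(n)$. The dependence on them is Lipschitz in supremum norm on $\Omega$, with constant $n^C$.

Apply the Gaussian tail bound and a union bound on a sufficiently fine net, whose cardinality is polynomial in $n$. On the further event $\max_Q|\varepsilon_Q|\le n$, passing from the net to all parameters costs at most $n^{-3}$. This proves (A.6). ∎

From now on we work on the event of Lemma A.2. Its complement contributes $O(1/n)$ to the risk, which is negligible.

*The initial curve.* Let $p$ be one of the functions (2.3), centered at $z_0=(x_0,y)$. Its spectrum lies in the region of (A.3) with $K=L$, and $\|\mathcal Fp\|_1\le CL$. So the background contributes $O(1/L)$ to $Z[p]$. For $|w|\le r$,

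$$|p(z+w)-p(z)|\le CrL^2(1+L|z-z_0|)^{-2},$$

so the effect of the blur is $O(rL)=O(1/L)$. The effect of $\chi$ is smaller still. Hence $Z[p]=\int p\,d\mu+O(1/L)$.

If $y=\gamma(x_0)$ and $\theta$ is the tangent angle, then $|Lv|\le C(Lu)^2/L$ on $\Gamma$, and $\int p\,d\mu\ge\psi(0)/M-O(1/L)$. For any $y$ and $\theta$, rapid decay gives

$$\Big|\int p\,d\mu\Big|\le\frac{C}{1+L|y-\gamma(x_0)|}.$$

Every maximizer is therefore within $C/L$ of $\gamma(x_0)$. Fitting at most doubles the maximum error on $I_n$, and adds at most $1/n$ between grid points. The initial error is thus at most $C_0/L=C_0K_0^{-\beta}$.

*One refinement.* Assume the hypothesis of Lemma A.1, and suppose the procedure does not stop at $K$. Since $\beta\ge2$ and $K$ is large, Lemma A.2 gives $\|U\|\ge\frac12\epsilon_nK^{\beta-1/2}$. By Lemma A.1,

$$\epsilon_n\le Cm(K)K^{1-\beta}. \tag{A.7}$$

Consequently $\|\widehat U-U\|\le CK^{-1/2}\|U\|$, and $\|\widehat U\|$ is comparable to $\|U\|$. Now write

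$$\langle\widehat V-d\widehat U,\widehat U\rangle=\langle V-dU,\widehat U\rangle-d\langle\widehat U-U,\widehat U\rangle+\langle\widehat V-V,U\rangle+\langle\widehat V-V,\widehat U-U\rangle.$$

The term $n^{-3}$ in Lemma A.2 can be absorbed, because $\|U\|\ge\epsilon_n$. After division by $\|\widehat U\|^2$, the four terms are bounded by constant multiples of

$$\lambda,\qquad\Lambda K^{-\beta-1/2},\qquad\frac{\epsilon_n}{Km(K)},\qquad\frac{\epsilon_n^2}{m(K)^2}.$$

By (A.7), $\Lambda\le K^{1/2}$ and $\beta\ge2$, the last three are $O(K^{-\beta})$. So the values (2.5) are within $C\lambda$ of $\gamma(x_0)$. Moreover, (A.7) gives $K^\beta\le C/(r\epsilon_n)=o(n)$, so the grid error is negligible. The new curve has error at most

$$C_1\Lambda^{1-1/\beta}K^{-\beta},$$

where $C_1$ does not depend on $\Lambda$.

*Conclusion.* Fix $\Lambda=\max\{1,C_0,(2^\beta C_1)^\beta\}$, and take $r_0$ so small that $K_0\ge\Lambda^2$. The last bound is then at most $\Lambda(2K)^{-\beta}$. By induction, the error is at most $\Lambda K^{-\beta}$ at every scale reached, including the one at which the procedure stops.

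It remains to bound that scale from below. Put $K_n=(r^a\epsilon_n)^{-1/(\beta+a-1)}$. If $K>n^{2/5}$, then $K\ge K_n$ for large $n$, since $\beta+a-1\ge5/2$. Otherwise, (2.4) and the two lemmas give $m(K)\le C\epsilon_nK^{\beta-1}$. For large $n$ this forces $K\ge1/r$. Then $m(K)\ge(2rK)^{-a}$, and so $K\ge cK_n$. This proves (3.1). ∎

### B Proof of Theorem 3.2

Let $N=\lceil a\rceil$, and define the Prouhet–Thue–Morse signs $\epsilon(l)$ by

$$\prod_{i=0}^{N-1}(1-t^{2^i})=\sum_{l=0}^{2^N-1}\epsilon(l)t^l.$$

For large $K$, place $J=\lfloor K/2^N\rfloor$ disjoint blocks in $[0,1]$, each made of $2^N$ consecutive cells of length $1/K$. Label the cells of each block by these signs.

Fix a small nonzero $\varphi\in C_c^\infty(0,1)$. Let $\gamma_0$ equal a translate of $K^{-\beta}\varphi(Kx)$ on each positive cell, and zero elsewhere. Obtain $\gamma_j$ by exchanging the roles of the two signs in block $j$. These functions lie in $\mathcal G$, and they are separated by $cK^{-\beta}$.

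Let $\mu_j$ and $g_j$ be the corresponding true and blurred images. Let $\nu$ be arc length on one bump minus arc length on its base. By the choice of signs,

$$|\mathcal F(\mu_j-\mu_0)(\xi)|=\prod_{i<N}\big|1-\exp(-\sqrt{-1}\,2^i\xi_1/K)\big|\,|\mathcal F\nu(\xi)|\le C\min(1,|\xi|/K)^N|\mathcal F\nu(\xi)|.$$

The bump has height $O(K^{-\beta})$, and its length element is $\{1+O(K^{2-2\beta})\}dx$. Plancherel's theorem in $\xi_1$ therefore gives

$$\int|\mathcal F\nu(\xi)|^2d\xi_1\le CK^{-1}\min\{1,K^{-2\beta}(K+|\xi_2|)^2\}.$$

By (H1) and $N\ge a$,

$$\|g_j-g_0\|_2^2\le Cr^{-2a}\int(K+|\xi_2|)^{-2a}|\mathcal F\nu(\xi)|^2d\xi\le Cr^{-2a}K^{2-2a-2\beta}$$

when $a>3/2$. When $a=3/2$, there is an additional factor $\log K$.

The Kullback–Leibler divergence between the two data distributions is at most $n^2\|g_j-g_0\|_2^2/(2\sigma^2)$. Take $K=C'(r^a\epsilon_n)^{-1/(\beta+a-1)}$, replacing $\epsilon_n$ by $1/n$ when $a=3/2$. For large $C'$, every divergence is at most $(\log J)/10$. Under this condition, every test among the $J+1$ hypotheses has maximal error probability bounded away from zero (Tsybakov 2009, Theorem 2.5). The minimax risk is therefore at least $cK^{-\beta}$. ∎

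### C Proof of Theorem 3.3

By Section 4.1, there is a psf $h_0$ of radius $r/3$ whose transform satisfies $c\,m\le H_0\le C\,m$. Put $j=\lceil2\log n\rceil$ and $\omega=12j/r$. Let $\nu$ be the $j$-fold convolution of the uniform law on the disc of radius $r/(3j)$. Since $|2J_1(t)/t|\le2/t$,

$$|\mathcal F\nu(\xi)|\le\{\omega/(2|\xi|)\}^j.$$

With $t=\omega^{-\alpha}$, define two models on the horizontal line by

$$A^\pm(x)\,h^\pm_x=h_0+t(1\pm\cos\omega x)\,h_0*h_0*\nu.$$

For large $n$, we have $1\le A^\pm\le2$ and $H_0/2\le H^\pm\le H_0$. The derivatives of orders $1,\dots,\alpha$ have norm at most $t\omega^\alpha=1$. Both models therefore belong to the stated subclass.

Prolonging the line to infinity does not change the images in $\Omega$. There they differ by at most

$$\frac t\pi\int|\mathcal F\nu(\omega,\eta)|\,d\eta\le\omega2^{-j}=o(1/n).$$

So the Kullback–Leibler divergence tends to zero.

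At $x=0$, the intensities differ by $2t$. The transforms at frequency $k$ differ by

$$\frac{2t}{1+2t}H_0(k)\{1-H_0(k)\mathcal F\nu(k,0)\}\ge ct,$$

because $0<H_0(k)<1$. Le Cam's two-point bound completes the proof. ∎

### D Proof of Theorem 3.4

Constants here depend only on $M$. Let $d_\Gamma$ be the distance to $\Gamma$, and let $\mathbb B(y,t)$ denote a disc. By (D2), $\Gamma$ is a union of at most $C$ rotated graphs of slope at most one. Hence $\mu(\mathbb B(y,t))\le Ct$. Also, for $T\ge1$, the set $\{d_\Gamma\le2t\}$ has area at most $CTt^2$ within $\mathbb B(y,Tt)$.

*Step 1: magnification.* Call a finite union of half-lines with a common origin a *star*. Suppose that $\mu_j\in\mathcal D(M)$, $t_j\to0$, and $d_{\Gamma_j}(y_j)=O(t_j)$. We claim that a subsequence of $(\Gamma_j-y_j)/t_j$ converges locally to a star.

Suppose first that the rescaled distance to the nearest vertex tends to infinity. By (D3), the points in any fixed rescaled disc lie on one short subarc. By (D2), the limit is a line. Otherwise, along a subsequence, one vertex stays at bounded rescaled distance. By (D1) and (D3), all points in a fixed rescaled disc then lie on initial pieces of the arcs leaving that vertex. These converge to half-lines, which proves the claim.

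The rescaled measures, divided by $t_j$, converge along a further subsequence. The limit is carried by the star and dominates $1/M$ times length on it.

*Step 2: there are no small holes.* We claim that $d_\Gamma$ has no local maximum with value in $(0,t_1]$, for some $t_1=t_1(M)>0$.

A local maximum lies in the convex hull of its nearest points on $\Gamma$, since otherwise a separating direction would increase the distance. If the claim failed, Step 1 would give a star at distance one from the origin, with the origin in the convex hull of its nearest points. Let $y_0$ be the center of the star. Every nearest point $y$ satisfies $y\cdot(y-y_0)=0$, that is, $y\cdot y_0=1$. Their convex hull therefore misses the origin, a contradiction.

It follows that, for $0\le t<t_1$, every component of $\{d_\Gamma>t\}$ contains points with $d_\Gamma>t_1$.

*Step 3: the potential.* Suppose that $g=g'$, with blur radius $r<t_1/3$. Let $\delta$ be the Hausdorff distance between $\Gamma$ and $\Gamma'$. Both sets are within Hausdorff distance $r$ of the support of $g$, so $\delta\le2r$. Put

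$$W=\frac1{2\pi}\log|\cdot|*(\mu-\mu').$$

By (1.2) with $k=0$, $W$ agrees with the potential of $g-g'=0$ wherever $d_\Gamma>3r$. It is harmonic on $\{d_\Gamma>\delta\}$. By Step 2 and analytic continuation, it vanishes on that whole set.

If $\delta>0$, we claim that $|W|\le C\delta$ everywhere. By the area bound, every point lies in a disc $\mathbb B(y,T\delta)$ with $d_\Gamma(y)>2\delta$, for a constant $T\ge1$. Consider $W$ on that disc. By the bound on the mass of discs, the sources inside $\mathbb B(y,2T\delta)$ contribute a constant plus $O(\delta)$. The remaining sources contribute a function with Hessian $O(1/\delta)$. Thus $W$ is affine up to $O(\delta)$. Since $W=0$ on $\mathbb B(y,\delta)$, the affine part is also $O(\delta)$.

*Step 4: the supports coincide.* Suppose there were pairs with equal images, radii $r_j\to0$, and distances $\delta_j>0$. Exchanging names if necessary, choose $y_j\in\Gamma'_j$ with $d_{\Gamma_j}(y_j)=\delta_j$. Magnify about $y_j$ by $1/\delta_j$.

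Along a subsequence, we obtain stars $S,S'$ carrying measures $\nu,\nu'$. Each star lies within distance one of the other, $0\in S'$, and $d_S(0)=1$. The functions $W_j(y_j+\delta_j\,\cdot)/\delta_j$ have a bounded weak-star limit $W_\infty$, with

$$\Delta W_\infty=\nu-\nu',\qquad W_\infty=0\ \text{ on }\{d_S>1\}.$$

Stars at finite Hausdorff distance have the same directions. Thus $S'=S+w$ for some $w\ne0$.

Suppose that a ray of $S$ is not parallel to $w$. Choose coordinates in which it is the positive $u$-axis. Its translate lies on a line $v=d$, with $0<|d|\le1$. Take a nonzero $\varphi\ge0$ in $C_c^\infty(1,2)$. Test the equation against $v\varphi(u/T)$, cut off smoothly in $2\le|v|\le3$. For large $T$, all other rays are far from the support of this function, and

$$\frac{|d|T}{M}\int\varphi\le\Big|\int_{|v|\le1}W_\infty\,v\,T^{-2}\varphi''(u/T)\,du\,dv\Big|\le\frac CT.$$

This is impossible as $T\to\infty$.

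So every ray is parallel to $w$. Since $S\ne S'$, the set $S\cup S'$ is a half-line. Its complement is connected. The function $W_\infty$ is harmonic there and vanishes on an open subset, so it vanishes almost everywhere. Then $\nu=\nu'$, although only $\nu'$ has mass near the origin. This contradiction shows that $\Gamma=\Gamma'$ whenever $r\le r_1(M)$, for some $0<r_1(M)<t_1/3$.

*Step 5: the intensities and psfs coincide.* For $k\ge0$, let $\Phi_k$ be a radial fundamental solution of $\Delta+k^2$, and put

$$\nu_k=H(\cdot,k)\mu-H'(\cdot,k)\mu'.$$

By (1.2), the locally integrable function $\Phi_k*\nu_k$ vanishes where $d_\Gamma>r$. It is real analytic off $\Gamma$. By Step 2, it vanishes off $\Gamma$, and hence almost everywhere. Applying $\Delta+k^2$ gives $\nu_k=0$.

The case $k=0$ gives $\mu=\mu'$. Taking all rational $k$ and using continuity gives $H(z,\cdot)=H'(z,\cdot)$ for $\mu$-almost every $z$. ∎

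## References

Agranovsky, M.L., and Quinto, E.T. (1996), "Injectivity sets for the Radon transform over circles and complete systems of radial functions," *Journal of Functional Analysis*, **139**, 383–414.

Bigot, J., Escande, P., and Weiss, P. (2019), "Estimation of linear operators from scattered impulse responses," *Applied and Computational Harmonic Analysis*, **47**, 730–758.

Capitao-Miniconi, J., Gassiat, E., and Lehéricy, L. (2023), "Support and distribution inference from noisy data," arXiv:2304.09452.

Courant, R., and Hilbert, D. (1962), *Methods of Mathematical Physics, Volume II*, New York: Interscience.

Debarnot, V., and Weiss, P. (2021), "Blind inverse problems with isolated spikes," arXiv:2111.02093.

Fleet, D.J., Jepson, A.D., and Jenkin, M.R.M. (1991), "Phase-based disparity measurement," *CVGIP: Image Understanding*, **53**, 198–210.

Flusser, J., and Suk, T. (1998), "Degraded image analysis: an invariant approach," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **20**, 590–603.

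Genovese, C.R., Perone-Pacifico, M., Verdinelli, I., and Wasserman, L. (2012), "Manifold estimation and singular deconvolution under Hausdorff loss," *The Annals of Statistics*, **40**, 941–963.

Goldenshluger, A., and Zeevi, A. (2006), "Recovering convex boundaries from blurred and noisy observations," *The Annals of Statistics*, **34**, 1375–1394.

Gustafsson, B. (1998), "On mother bodies of convex polyhedra," *SIAM Journal on Mathematical Analysis*, **29**, 1106–1117.

Hall, P., and Qiu, P. (2007a), "Blind deconvolution and deblurring in image analysis," *Statistica Sinica*, **17**, 1483–1509.

Hall, P., and Qiu, P. (2007b), "Nonparametric estimation of a point-spread function in multivariate problems," *The Annals of Statistics*, **35**, 1512–1534.

Kang, Y. (2020), "Consistent blind image deblurring using jump-preserving extrapolation," *Journal of Computational and Graphical Statistics*, **29**, 372–382.

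Nguyen, M.H., Sarron, F., Escande, P., Cantaloube, S., Mangeat, T., and Weiss, P. (2026), "Blind spatially varying PSF estimation for fluorescence microscopy," arXiv:2611.34607.

Qiu, P. (2008), "A nonparametric procedure for blind image deblurring," *Computational Statistics and Data Analysis*, **52**, 4828–4841.

Qiu, P., and Kang, Y. (2015), "Blind image deblurring using jump regression analysis," *Statistica Sinica*, **25**, 879–899.

Sarkar, S., and Baichoo, S. (2026), "Junction geometry survives an unidentifiable blur," arXiv:2610.23912.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
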